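# A Characterization of the Equilibrium Payoff Correspondences of Finite Games with Independent Types

Claude

*Autonomous unpublished manuscript*

*Abstract:* For finite sets of independent types, this paper determines exactly which correspondences from priors to interim payoffs are the equilibrium payoff correspondence of a finite game. There are two conditions. The graph must be a finite union of products of polytopes (two players), or compact and semialgebraic (three or more players). It must also contain the image of a stably parallelizable manifold which covers the set of priors with degree one. The second condition reduces to a homological one when the set of priors has dimension at most three. It is strictly stronger for two players with three types each.

## 1. Introduction

We study the following games. There are $n\ge2$ players, with finite type sets $T_1,\dots,T_n$ whose disjoint union is $T$. Put
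$$\Theta=\Delta(T_1)\times\dots\times\Delta(T_n),\qquad d=\dim\Theta .$$
A finite game $\Gamma$ gives each player a finite set of actions and a payoff depending on all types and actions. Types are drawn independently according to a commonly known $\theta\in\Theta$, and each player learns his own. In an equilibrium every type, even one of probability zero, plays a best reply. The expected payoffs of the types form a vector $u\in\mathbf R^T$. Our object is the graph
$$E(\Gamma)=\{(\theta,u): u\text{ is an equilibrium payoff at }\theta\}.$$

*Ponssard/Sorin* [1980] proved that in the two-person zero-sum case the value is piecewise bilinear in the priors. They suggested that their linear program would also shed light on Nash equilibria of non-zero-sum games. We find here all the restrictions that equilibrium places on the dependence of payoffs on the priors: for every $n\ge 2$ and all type sets, we characterize the sets $E(\Gamma)$. With two players, the product structure behind their program and one topological condition are together necessary and sufficient.

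The case $d=0$, that of complete information, is known. The possible payoff sets are the nonempty finite unions of rectangles for two players [*Lehrer/Solan/Viossat*, 2011], and the nonempty compact semialgebraic sets for more players [*Vigeral*, preprint; see also *Vigeral/Viossat*, 2016]. For games depending on a parameter, *Levy* [2016, 2023] uses additional players to represent convex-valued semialgebraic correspondences, and semialgebraic fixed point correspondences, as projections of equilibrium correspondences.

Necessary topological conditions go back to *Browder* [1960] and *Kohlberg/Mertens* [1986]. Their homological form is the "spanning property" of *Simon/Spież/Toruńczyk* [1995] and *Schick et al.* [2011]. The necessity of our stronger condition is in substance contained in the Kohlberg–Mertens structure theorem, or in the fixed point index of *Dold* [1974]. The main contribution is its sufficiency, with exact payoffs and no added player. The two-player case is the delicate one, because there even a continuous piecewise linear function of the priors is in general not realizable.

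Section 2 extends the linear program and gives two ways of building games. The characterization is proved in section 3. Section 4 treats small type sets, piecewise bilinear payoffs, decidability, and correlated full-support priors for $n\ge3$. In the example of section 5, the parity of a Hopf invariant decides whether a certain equilibrium must exist.

## 2. The Complementarity Formulation

For two players we write $R,S$ for the type sets, $\theta=(p,q)\in P\times Q$, and $u=(a,b)\in\mathbf R^R\times\mathbf R^S$. The action sets are $I,J$ and the payoffs are $A^{rs}_{ij},B^{rs}_{ij}$. Polytopes are compact and convex. A *block* is a set
$$K\times L=\{(p,q,a,b):(p,b)\in K,\ (q,a)\in L\},$$
where $K\subset P\times\mathbf R^S$ and $L\subset Q\times\mathbf R^R$ are polytopes.

*Lemma 1:* If $n=2$, then $E(\Gamma)$ is a finite union of blocks.

*Proof:* As in *Ponssard/Sorin* [1980], let $\alpha_i^r$ and $\beta_j^s$ be the joint probabilities of type and action. For nonempty sets $I^r\subset I$ and $J^s\subset J$, consider the systems
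$$\alpha\ge0,\quad\sum_i\alpha^r_i=p^r,\quad\alpha_i^r=0\ (i\notin I^r),\quad\sum_{i,r}B^{rs}_{ij}\alpha^r_i\le b^s\ \text{ with equality for }j\in J^s,\tag{1}$$
$$\beta\ge0,\quad\sum_j\beta^s_j=q^s,\quad\beta_j^s=0\ (j\notin J^s),\quad\sum_{j,s}A^{rs}_{ij}\beta^s_j\le a^r\ \text{ with equality for }i\in I^r.\tag{2}$$
An equilibrium solves them, with $I^r,J^s$ its sets of best replies. Conversely, a solution gives an equilibrium with payoff $(a,b)$: type $r$ plays $\alpha^r/p^r$, or any action of $I^r$ if $p^r=0$, and likewise for $s$. For fixed $(I^r),(J^s)$, system (1) projects onto a polytope in $(p,b)$, and (2) onto a polytope in $(q,a)$. ∎

To construct games we use gates, as do *Daskalakis/Goldberg/Papadimitriou* [2009] and *Etessami/Yannakakis* [2010]. The following gate adds nothing to equilibrium payoffs. Write $\ell^+=\max(\ell,0)$.

*Lemma 2:* Let $\ell<1$. Suppose that $w\in[0,1]$ maximizes $w(\sigma-\frac12)$ given $\sigma$, and that $\sigma\in[0,1]$ maximizes $\sigma(\ell-w)$ given $w$. Then $w=\ell^+$ and both maxima are zero. Conversely, for $w=\ell^+$ such a $\sigma$ exists.

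*Proof:* If $w<\ell$, then $\sigma=1$ and $w=1$, which is absurd. If $w>\ell$, then $\sigma=0$ and $w=0$. So $w=\ell^+<1$. Hence $\sigma\le\frac12$ and $\ell-w\le0$, and both maxima vanish. For the converse take $\sigma=\frac12$ if $\ell\ge0$, and $\sigma=0$ otherwise. ∎

We write PL for "continuous and piecewise affine with finitely many pieces". Distances are taken in the maximum norm, so the distance to a polytope is PL.

A *two-sided system* consists of polytopes $\Xi,H$ and PL maps $f(q,\eta)$, $a(q,\eta)$ on $Q\times H$ and $f'(p,\xi)$, $b(p,\xi)$ on $P\times\Xi$. A *solution* at $(p,q)$ is a pair $(\xi,\eta)$ such that
$$\xi\text{ maximizes }\langle\cdot,f(q,\eta)\rangle\text{ on }\Xi,\qquad\eta\text{ maximizes }\langle\cdot,f'(p,\xi)\rangle\text{ on }H .$$
Its *output* is $(p,q,a(q,\eta),b(p,\xi))$. We say that $p,\xi$ are on side 1, that $q,\eta$ are on side 2, and that $f,f'$ are the *coefficients* of $\xi,\eta$.

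*Lemma 3:* The set of outputs of a two-sided system is $E(\Gamma)$ for some finite two-player game $\Gamma$.

*Proof:* Put $a_0^r=a^r-\max_{\Xi}\langle\cdot,f\rangle$. A PL function on a polytope is a finite maximum of finite minima of affine functions [*Ovchinnikov*, 2002], and $\max(x,y)=x+(y-x)^+$. So there is a finite sequence
$$w_k=\ell_k(q,\eta,w_1,\dots,w_{k-1})^+,\qquad\ell_k\text{ affine},\tag{3}$$
such that $f$ and $a_0$ are affine functions $\hat f,\hat a_0$ of $(q,\eta,w)$. Rescaling $w_1,w_2,\dots$ in turn, we may assume that $\ell_k<1$ whenever the earlier variables lie in $[0,1]$. Define $w',\ell',\hat f',\hat b_0$ in the same way from $(p,\xi)$.

Let player 1 choose $(\xi,w',\sigma)$ and player 2 choose $(\eta,w,\sigma')$, all new coordinates being in $[0,1]$. The actions are the vertices of these two polytopes. The payoff of player 1 is
$$A^{rs}=\langle\xi,\hat f\rangle+\hat a_0^r+\sum_k\sigma_k(\ell_k-w_k)+\sum_k w'_k(\sigma'_k-\tfrac12),$$
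where $q$ is replaced in $\hat f,\hat a_0,\ell_k$ by the vertex $s$ of $Q$. The payoff of player 2 is defined symmetrically.

These formulas are affine in a player's own action, and jointly affine in the type and action of his opponent. The expected payoff of a type is therefore obtained by substituting his own mean action, the prior, and the opponent's mean action, averaged over types. The terms containing a player's own action do not depend on his type. So all his types have the same face of best replies, and in equilibrium the two mean actions are best replies to each other. Conversely, such a pair gives an equilibrium in which all types of a player use the same lottery.

By Lemma 2, a pair of mutual best replies satisfies (3) and its analogue, and all gate terms vanish. The remaining conditions say that $(\xi,\eta)$ is a solution, and the payoffs are $a(q,\eta)$ and $b(p,\xi)$. Every solution arises in this way, by the converse part of Lemma 2. ∎

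The next lemma adapts the representation results of *Levy* [2016, 2023] to a given set of players, with the priors as parameters.

*Lemma 4:* Let $n\ge3$, let $C\subset\mathbf R^N$ be a box, and let $\varphi:\Theta\times C\to\mathbf R^N$ and $U:\Theta\times C\to\mathbf R^T$ be continuous and semialgebraic. Then some finite $n$-player game has
$$E(\Gamma)=\{(\theta,U(\theta,z)): z\text{ maximizes }\langle\cdot,\varphi(\theta,z)\rangle\text{ on }C\}.$$

*Proof:* Append to $z$ a variable $y$, ranging in a box that contains the values of $U$, with coefficient $U-y$. This forces $y=U$. We may thus assume that $U$ is an affine function of $z$ and, after rescaling, that $C=[0,\frac12]^N$.

Only the signs of the $\varphi_k$ matter. By the finiteness theorem [*Bochnak/Coste/Roy*, 1998, 2.7.2], the closed sets $\{\varphi_k\ge0\}$ and $\{\varphi_k\le0\}$ can be written $\{\psi\ge0\}$ and $\{\psi'\ge0\}$, where $\psi,\psi'$ are maxima of minima of polynomials. Replace $\varphi_k$ by $(-\psi')^+-(-\psi)^+$, which has the same sign. The required points $z$ are now the fixed points in $[0,1]^N$ of
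$$\Psi_k(\theta,z)=\min\big(\tfrac12,(z_k+\varphi_k(\theta,z))^+\big).$$

We compute $\Psi$ by gates. Each gate has an owner, who chooses $w$ and receives $w(\sigma-\frac12)$, and a checker, who chooses $\sigma$ and receives $\sigma(\ell-w)$. Player 1 chooses $z\in[0,1]^N$. There are three kinds of gates.

- For each type $t$ of each player $i$, a gate has $\ell$ equal to half the indicator of $t$. Its owner is player 1 and its checker belongs to $\{2,3\}\setminus\{i\}$.
- For each variable of player 1, a gate has $\ell$ equal to half that variable. Its owner is player 2 and its checker is player 3.
- In the other gates, owned by player 1 and checked by player 3, $\ell$ is affine in earlier variables, or is a multiple of the product of an earlier variable of player 1 and one of player 2.

Scale these gates in turn so that $\ell<1$ everywhere. They compute the monomials in $(\theta,z)$, and then maxima and minima. With finitely many of them, each $\Psi_k$ becomes an affine function of the variables of player 1. Use this function as $\ell$ in a last gate, with $w=z_k$ and checker 3. Finally add $U^t$ to the payoff of type $t$. For the types of player 1, express it through player 2's copy of $z$. Actions are again vertices, and players $i>3$ have a single action.

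By independence, expected payoffs are obtained by substituting mean actions. As in Lemma 3, equilibria correspond to profiles of mean actions that are mutual best replies. Lemma 2 applies first to the three kinds of gates listed. It then applies to the last ones, where $\ell=\Psi_k\le\frac12$. So the equilibria yield exactly the fixed points of $\Psi$, with payoff $U$. ∎

## 3. A Theorem

Choose affine coordinates in which $\Theta\subset\mathbf R^d$ has $0$ in its interior. Let $\pi$ denote the projection to the priors. For $F\subset\Theta\times\mathbf R^T$, put $\partial F=F\cap\pi^{-1}(\partial\Theta)$. Recall that a smooth manifold is *stably parallelizable* if it embeds in a Euclidean space with trivial normal bundle.

*Definition:* $F$ has the *framed spanning property* if there are a compact, oriented, stably parallelizable $d$-manifold $M$ and a continuous map $g:(M,\partial M)\to(F,\partial F)$ such that $\pi g:(M,\partial M)\to(\Theta,\partial\Theta)$ has degree one.

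*Remark:* For $d=0$ this says that $F$ is nonempty. For $d=1$ it says that a path in $F$ joins the two ends of $\Theta$. A continuous selection gives the property with $M=\Theta$.

*Theorem:* Let $F\subset\Theta\times\mathbf R^T$.

(a) If $n=2$, then $F=E(\Gamma)$ for some finite game $\Gamma$ if and only if $F$ is a finite union of blocks and has the framed spanning property.

(b) If $n\ge3$, then $F=E(\Gamma)$ for some finite game $\Gamma$ if and only if $F$ is compact, semialgebraic, and has the framed spanning property.

The proof uses two topological lemmas. Both rely on the semialgebraic triangulation of compact semialgebraic pairs. The second also uses the fact that a continuous semialgebraic function on a closed set has a continuous semialgebraic extension [*Bochnak/Coste/Roy*, 1998, 9.2.1 and 2.6.9].

*Lemma 5:* Let $F$ be compact and semialgebraic. If every neighborhood of $F$ in $\Theta\times\mathbf R^T$ has the framed spanning property, then so does $F$.

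*Proof:* Since $(F,\partial F)$ is triangulable, there is a continuous map $\rho$ from a neighborhood of $F$ into $F$ which fixes $\partial F$ and sends a neighborhood of $\partial F$ into $\partial F$. To obtain it, first retract onto $F$, then collapse a regular neighborhood of $\partial F$.

Take $(M,g)$ for a small neighborhood of $F$. By compactness $g(\partial M)$ is close to $\partial F$. Hence $\rho g$ sends $\partial M$ into $\partial F$, and $\pi\rho g$ is uniformly close to $\pi g$ on $\partial M$. These two maps therefore have the same degree. ∎

In the next lemma $\Theta$ is identified with $\Theta\times\{0\}\subset\mathbf R^N$. (*Govindan/Laraki/Pahl* [2023] also combine Hopf's theorem with triangulations in order to construct games.)

*Lemma 6:* Let $F$ be compact and semialgebraic, with the framed spanning property. There are a cube $C=[-c,c]^N$ containing $\Theta$ in its interior, and continuous semialgebraic maps $\Phi:C\to\mathbf R^N$ and $G:C\to\mathbf R^d\times\mathbf R^T$, such that $\Phi$ is the identity on $\partial C$ and
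$$\Phi(z)=\theta\in\Theta\quad\Longrightarrow\quad G(z)\in F\ \text{ and }\ \pi G(z)=\theta.\tag{4}$$

*Proof:* If $d=0$, take $\Phi$ to be the identity and $G$ constant. Let $d\ge1$, and take $(M,g)$ from the definition. Attach a collar $\partial M\times[0,2)$ to $M$, with coordinate $s$, and extend $g$ constantly in $s$. Call the resulting manifold $M'$. By the tubular neighborhood theorem, $M'\times\mathbf R^k$ can be identified, preserving orientation, with an open subset of $\mathbf R^{d+k}$ for some $k\ge1$.

On this open set we have the map $g$, the projection $y$ to $\mathbf R^k$, and the function $t$ equal to $(s-1)^+$ on the collar and to zero elsewhere. The zero set of $(t,y)$ is compact. Let $W$ be a compact polyhedral neighborhood of it. Triangulate $W$ so finely that the simplices meeting $\{s\ge1\}$ lie over the collar, and let $W'$ be their union. Then
$$g:(W,W')\to(F,\partial F),\qquad t\ge0,\qquad t=0\text{ off }W',\qquad(t,y)\ne0\text{ on }\partial W.\tag{5}$$
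For any triple $(g,t,y)$ satisfying (5), put
$$\Phi_0=\big((1+t)\,\pi g,\ y\big):W\to\mathbf R^{d+k}.$$
Where $t>0$ we have $\pi g\in\partial\Theta$, so $(1+t)\pi g\notin\Theta$. Thus $\Phi_0$ lies in $\Theta$ exactly where $(t,y)=0$, and there it equals $\pi g$. For our triple, the degree of $\Phi_0$ over $0$ is that of $\pi g$ on $M$, which is one.

Replace $g$ by a simplicial approximation, for a semialgebraic triangulation of $(F,\partial F)$. Replace $t$ and $y$ by their linear interpolations on a fine subdivision of $W$. The usual homotopies to these approximations preserve (5), and hence the degree. All the maps are now semialgebraic.

Let $Z=\Phi_0^{-1}(\Theta)$, a compact subset of the interior of $W$. Extend $\Phi_0$ and $g$ to continuous semialgebraic maps on $\mathbf R^{d+k}$, the latter with values in $\mathbf R^d\times\mathbf R^T$. Take a continuous semialgebraic function $\chi$ equal to $1$ near $Z$ and to $0$ outside $W$. With $N=d+k+1$, put
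$$\Phi_1(w,\tau)=\big(\Phi_0(w),\ \chi(w)\tau+1-\chi(w)\big),\qquad G(w,\tau)=g(w).$$
For $w\notin W$ the last coordinate of $\Phi_1$ is $1$. Hence $\Phi_1^{-1}(\Theta)=Z\times\{0\}$, and near this set $\Phi_1=\Phi_0\times\mathrm{id}$.

Let $C_1$ be a centered cube with $Z\times\{0\}$ and $\Theta$ in its interior. Then $\Phi_1$ maps $\partial C_1$ with degree one into $\mathbf R^N\setminus\Theta$, which is homotopy equivalent to $S^{N-1}$. By Hopf's theorem, $\Phi_1|_{C_1}$ extends to a continuous map $\Phi$ on $C=2C_1$ which is the identity on $\partial C$ and avoids $\Theta$ on the closure of $C\setminus C_1$. This gives (4).

To make $\Phi$ semialgebraic, approximate it within $\varepsilon$ by a polynomial map. The error is semialgebraic on $C_1\cup\partial C$. Extend it semialgebraically, truncate its coordinates to $[-\varepsilon,\varepsilon]$, and add it to the polynomial map. For small $\varepsilon$ the result has all the required properties. ∎

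*Proof of the Theorem:*

*Necessity.* The set $E(\Gamma)$ is compact, and it is semialgebraic by the Tarski–Seidenberg theorem. For $n=2$ Lemma 1 applies. It remains to prove framed spanning, which for $d=0$ is Nash's theorem.

Let $\Sigma\subset\mathbf R^k$ be the polytope of strategy profiles, and let $\bar z$ be the point of $\Sigma$ nearest to $z$ in the Euclidean norm. Let $\mathcal N(\theta,\cdot):\Sigma\to\Sigma$ be Nash's map, applied to each type. The zeros of $h(\theta,z)=z-\mathcal N(\theta,\bar z)$ are the equilibria.

Give $\Theta$ the smooth structure of a ball by a radial homeomorphism. By Sard's theorem, $h$ can be approximated uniformly by a smooth map $\tilde h$ for which $0$ is a regular value, both on $\Theta\times\mathbf R^k$ and on its boundary. Then $M=\tilde h^{-1}(0)$ is a compact $d$-manifold with trivial normal bundle, and $\partial M$ lies over $\partial\Theta$. Counting points with signs over a regular value shows that $M\to\Theta$, suitably oriented, has the same degree as $\tilde h(\theta,\cdot)$. This degree is one, because $\tilde h(\theta,z)-z$ is bounded.

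Send $(\theta,z)\in M$ to $\theta$ and the payoff vector of $\bar z$. As $\tilde h$ tends to $h$, the image enters any given neighborhood of $E(\Gamma)$. Lemma 5 completes the argument.

*Sufficiency for $n\ge3$.* Take $C,\Phi,G$ from Lemma 6. We apply Lemma 4 with three variables.

- The variable $z\in C$ has coefficient $\theta-\Phi(z)$.
- The variable $y$, in a box containing all payoffs of $F$, has coefficient $0$.
- The variable $t\in[0,1]$ has coefficient $t-1-\operatorname{dist}((\theta,y),F)$.

If the coefficient of $z_k$ were positive, we would have $z_k=c$, so $\Phi_k(z)=c>\theta_k$, a contradiction. A negative coefficient is excluded in the same way. The condition on $z$ is therefore $\Phi(z)=\theta$, and it can be met for every $\theta$ by Brouwer's theorem. The condition on $t$ holds exactly when $t=0$, or when $t=1$ and $(\theta,y)\in F$. Let $U$ be $(1-t)$ times the payoff part of $G(z)$, plus $ty$. By (4), the resulting set is $F$.

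*Sufficiency for $n=2$.* Let $F=\bigcup_mK_m\times L_m$. By Lemma 3 it suffices to build a two-sided system whose set of outputs is $F$.

A side can react only to the maximizers determined by the other side, so it cannot copy the other prior. We shall therefore solve the equation of Lemma 6 approximately, at a substitute prior $(p',q')$, and use the solution only to select vertices. Each side then combines its vertices so as to match its own true prior exactly.

*Step 1: Triangulations.* Choose $\Lambda>0$ such that $X=P\times[-\Lambda,\Lambda]^S$ contains all $K_m$ and $Y=Q\times[-\Lambda,\Lambda]^R$ contains all $L_m$. Triangulate $X,P,Y,Q$ so that the $K_m,L_m$ are subcomplexes and the projections $X\to P$, $Y\to Q$ are simplicial [*Rourke/Sanderson*, 1972, ch. 2].

Write $\lambda_v$ for the barycentric coordinate of a vertex $v$. For a vertex $\kappa$ of the triangulation of $P$, let $V_\kappa$ be the nonempty set of vertices of $X$ above it. Then
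$$\lambda_\kappa(\pi x)=\sum_{v\in V_\kappa}\lambda_v(x),\tag{6}$$
and similarly for $Y$. The *carrier* of a point is the smallest simplex containing it. If $(x,y)\in F$, then $F$ contains the product of the carriers of $x$ and $y$. Choose $\varepsilon\in(0,1)$ so that each triangulation has at most $1/\varepsilon$ vertices, and put $\delta=\varepsilon^2/4$.

*Step 2: Approximation.* Take $C,\Phi,G$ from Lemma 6. There are a PL map $\tilde\Phi$ on $C$, equal to the identity on $\partial C$, and PL functions $h_v$ on $C$, one for each vertex of $X$ or $Y$, with the following property. Whenever $\tilde\Phi(z)=(p',q')\in\Theta$, some $(x,y)\in F$ satisfies
$$|h_v(z)-\lambda_v(x)|<\delta,\qquad|\lambda_\kappa(p')-\lambda_\kappa(\pi x)|<\delta\tag{7}$$
for all vertices $v$ of $X$ and $\kappa$ of $P$, together with the same inequalities for $y$ and $q'$.

To see this, extend the barycentric coordinates of $G(z)$ continuously from the compact set $\Phi^{-1}(\Theta)$ to $C$. Interpolate these functions and $\Phi$ on a fine triangulation of $C$. If $\tilde\Phi(z)\in\Theta$, then by compactness $z$ is close to some $z_0\in\Phi^{-1}(\Theta)$. By (4) and uniform continuity, $(x,y)=G(z_0)$ satisfies (7).

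*Step 3: Selectors.* Let $f_1,\dots,f_k$ be PL functions of the variables of one side. We can add, on either side, a probability vector $\mu$ which at every solution is supported by the indices maximizing $f_i$. On the opposite side, give $\mu$ the coefficient $(f_i)$. For the same side, introduce that vector first and use it as the coefficient of a second one. We call $\mu$ a *selector* for $(f_i)$.

For $t\in[0,1]$, define
$$(t*\mu)_i=\min(t,\mu_1+\dots+\mu_i)-\min(t,\mu_1+\dots+\mu_{i-1}).$$
This vector is PL in $(t,\mu)$. It is nonnegative, has sum $t$, and vanishes where $\mu$ does.

*Step 4: The substitute prior.* Let $\mathcal D$ be the set of simplices of the triangulation of $P$. Define $\beta:\Delta(\mathcal D)\to P$ to be affine on each simplex of the barycentric subdivision of $\Delta(\mathcal D)$, with the following values at the vertices. The uniform distribution on a family of simplices goes to the barycenter of their intersection, or to any point if the intersection is empty.

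Put on side 1 a selector $\nu$ for the functions $-\operatorname{dist}(p,D)$, $D\in\mathcal D$, and let $p'=\beta(\nu)$. At a solution, $\nu$ is supported by simplices containing $p$. So $p'$ is a convex combination of the barycenters of a nested family of simplices containing $p$. Therefore
$$\lambda_\kappa(p)>0\quad\Longrightarrow\quad\lambda_\kappa(p')\ge\varepsilon.\tag{8}$$
Define $q'$ from $q$ in the same way, with its selector *also on side 1*.

Add $z\in C$ on side 1 and $\zeta\in[-1,1]^N$ on side 2. Give $z$ the coefficient $\zeta$, and give $\zeta$ the coefficient $(p',q')-\tilde\Phi(z)$. A positive $k$-th coordinate of the latter would force $\zeta_k=1$, then $z_k=c$, then $\tilde\Phi_k(z)=c$, a contradiction. A negative one is excluded similarly. So $\tilde\Phi(z)=(p',q')$ at every solution.

*Step 5: Exact outputs.* For each vertex $\kappa$ of the triangulation of $P$, put on side 1 a selector $\mu^\kappa$ for $(h_v(z))_{v\in V_\kappa}$. Define
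$$x^*=\sum_\kappa\sum_{v\in V_\kappa}\big(\lambda_\kappa(p)*\mu^\kappa\big)_v\,v .$$
This is a PL function of the variables of side 1, with values in $X$. Its projection is $\sum_\kappa\lambda_\kappa(p)\kappa=p$, so $x^*=(p,b^*)$. Define $y^*=(q,a^*)$ in the same way, with selectors on side 2. Take $a^*,b^*$ as the output maps.

Consider a solution, and let $(x,y)\in F$ be given by Step 2. Suppose that $\lambda_\kappa(p)>0$. By (7) and (8), $\lambda_\kappa(\pi x)>\varepsilon/2$. By (6), some $v\in V_\kappa$ has $\lambda_v(x)>\varepsilon^2/2=2\delta$, and hence $h_v(z)>\delta$. So every $v'$ in the support of $\mu^\kappa$ has $h_{v'}(z)>\delta$, and therefore $\lambda_{v'}(x)>0$.

Thus $x^*$ lies in the carrier of $x$. Likewise $y^*$ lies in the carrier of $y$. Every output therefore belongs to $F$. By Lemma 3 and Nash's theorem, there is a solution at every prior.

*Step 6: Obtaining all of $F$.* Let $K\times L$ be one of the blocks. Add $\tilde b\in[-\Lambda,\Lambda]^S$ and $t\in[0,1]$ on side 1, and $\tilde a\in[-\Lambda,\Lambda]^R$ and $t'\in[0,1]$ on side 2. The coefficients of $\tilde a,\tilde b$ are zero. Those of $t$ and $t'$ are, respectively,
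$$t'-1-\operatorname{dist}((q,\tilde a),L)\qquad\text{and}\qquad t-1-\operatorname{dist}((p,\tilde b),K).$$
The new conditions hold exactly when $t=t'=0$, or when $t=t'=1$ and $(p,q,\tilde a,\tilde b)\in K\times L$. Replace the output $b^*$, coordinate by coordinate, by
$$b^*+\operatorname{median}(-2\Lambda t,\ \tilde b-b^*,\ 2\Lambda t),$$
and do the same for $a^*$ with $t'$. The new output stays in $[-\Lambda,\Lambda]$, and equals $b^*$ if $t=0$ and $\tilde b$ if $t=1$. This adds exactly $K\times L$ to the set of outputs. Repeating the step for each block gives $F$. ∎

*Remark:* The games can be taken to have private values. Let each player also report a type, at a cost of $1$ if the report is false, and let the payoffs of the others depend on his report instead of his type. Every type then reports truthfully, and $E(\Gamma)$ is unchanged.

## 4. Applications

### 4.1 Small Type Sets

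Say that $F$ *spans homologically* if $\pi_*:H_d(F,\partial F;\mathbf Z)\to H_d(\Theta,\partial\Theta;\mathbf Z)$ is onto. Framed spanning always implies this.

*Corollary 1:* If $d\le3$, the Theorem holds with homological spanning in place of framed spanning. For two players this covers $|R|+|S|\le5$.

*Proof:* An integral relative homology class of dimension at most three is represented by a compact oriented manifold [*Conner/Floyd*, 1964]. Oriented manifolds of these dimensions are stably parallelizable. ∎

### 4.2 Piecewise Bilinear Payoffs

Call a function on $P\times Q$ piecewise bilinear if, for some triangulations of $P$ and $Q$, it is affine in each argument on every product of closed simplices. The property found by Ponssard and Sorin turns out to describe exactly the payoffs of all two-player games with a unique ex ante equilibrium payoff, zero-sum or not.

*Corollary 2:* Let $V_1,V_2$ be functions on $P\times Q$. There is a finite two-player game whose only ex ante equilibrium payoff $(p\cdot a,\ q\cdot b)$ at each $(p,q)$ is $(V_1(p,q),V_2(p,q))$ if and only if both functions are piecewise bilinear.

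*Proof:* Given such a game, triangulate as in Step 1 with $F=E(\Gamma)$. Let $D,D'$ be simplices of $P,Q$, and take $(x,y)\in F$ over a relative interior point of $D\times D'$. The carriers of $x$ and $y$ project onto $D$ and $D'$. Lifting vertices gives affine maps $b(p)$ on $D$ and $a(q)$ on $D'$ with $(p,q,a(q),b(p))\in F$. So $V_1=p\cdot a(q)$ and $V_2=q\cdot b(p)$ on $D\times D'$.

Conversely, take triangulations suited to both functions. For simplices $D,D'$, consider the block defined by $p\in D$, $q\in D'$, $\|(a,b)\|\le\Lambda$ and
$$\kappa\cdot a=V_1(\kappa,q),\qquad\kappa'\cdot b=V_2(p,\kappa')$$
for all vertices $\kappa$ of $D$ and $\kappa'$ of $D'$. Let $F$ be the union of these blocks. On $F$ the ex ante payoff is $(V_1,V_2)$.

The fiber of $F$ over $(p,q)$ is that of the block of the two carriers, so it is convex. It is nonempty for large $\Lambda$, because the vertices of a simplex of $P$ or $Q$ are linearly independent. Every neighborhood of $F$ therefore contains the graph of a continuous function [*Cellina*, 1969]. Lemma 5 and the Theorem apply. ∎

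### 4.3 Deciding Whether a Game Exists

Let $\Omega^{fr}_*$ denote framed bordism. The degree identifies $\Omega_d^{fr}(\Theta,\partial\Theta)$ with $\mathbf Z$, and framed spanning says that $\Omega^{fr}_d(F,\partial F)\to\mathbf Z$ is onto. By the Pontryagin–Thom theorem [see *Stong*, 1968], the first group is $\pi_{d+k}(\Sigma^k(F/\partial F))$ for $k\ge d+2$, where $\Sigma^k$ is the $k$-fold suspension.

*Corollary 3:* There is an algorithm which decides whether a given finite union of blocks with rational vertices is $E(\Gamma)$ for some finite two-player game.

*Proof:* Assume $d\ge1$ and $\partial F\ne\emptyset$, the other cases being immediate. Triangulate the map $\pi:(F,\partial F)\to(\Theta,\partial\Theta)$, attach cones over the boundaries, and suspend $k=d+2$ times. This gives a simplicial map from a finite simply connected complex to $S^{d+k}$. The algorithm of *Filakovský et al.* [2018] computes generators of any higher homotopy group of such a complex, as simplicial maps from spheres. Compose the generators of $\pi_{d+k}$ with our map, and test whether their degrees generate $\mathbf Z$. ∎

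### 4.4 Correlated Types

*Corollary 4:* Let $n\ge3$. Part (b) of the Theorem remains true if $\Theta$ is any nonempty compact convex semialgebraic set of full-support priors on $T_1\times\dots\times T_n$, with $d$ and $\partial\Theta$ taken in its affine hull.

*Proof:* Independence entered the proof of (b) only through Lemma 4, which we modify. Fix a type profile $o$, and pay the gate terms only at $o$. This multiplies the incentives of each type $o_i$ by a positive number. The variables are now the mean actions of these types.

The gates that read the prior are replaced as follows. For a type profile $t$, let $t'=(t_2,o_{-2})$. Pay player 1 the amount $w(\sigma-\frac12)$ at $t'$. Pay player 2 the amount $\varepsilon\sigma$ at $t$ and $-\sigma w$ at $t'$, adding the two if $t=t'$. For small $\varepsilon$, Lemma 2 applies to the types $o_1$ and $t_2$ and gives $w=\varepsilon\theta(t)/\theta(t')$. The same gate for the pair $(t',o)$, checked by player 3, gives $\varepsilon\theta(t')/\theta(o)$. Products then give multiples of the ratios $\theta(t)/\theta(o)$. We use these ratios as parameters, since $\theta$ is a continuous semialgebraic function of them.

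Finally, for each type $t_i$ replace $U^{t_i}$ at the outset by $U^{t_i}/\theta(o_{-i}\mid t_i)$, and pay this amount only at the profile $(t_i,o_{-i})$. All gate terms vanish in equilibrium, so the interim payoff of $t_i$ is $U^{t_i}$. ∎

We do not settle the case of two players with correlated types, nor that of correlated priors without full support.

## 5. An Example

Let $n=2$ and $|R|=|S|=3$, so that $\partial\Theta$ is a 3-sphere. Let $\gamma$ be a continuous map from $\partial\Theta$ to the unit sphere $S^2\subset\mathbf R^R$. Its homotopy class is given by its Hopf invariant, an integer. Its stable class is given by the parity of that integer. Say that a game *follows* $\gamma$ if $\langle a,\gamma(\theta)\rangle>0$ in every equilibrium at every $\theta\in\partial\Theta$.

*Proposition:* Every $\gamma$ is followed by some finite game. If the Hopf invariant is odd, every such game has an equilibrium with $a=0$ at some prior. If it is even, some such game has no equilibrium with $a=0$ at any prior.

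*Proof:* For a compact set $Z\subset\Theta\times\mathbf R^R$, let $F(Z)$ be a finite union of small blocks which covers $Z\times\{b=0\}$, each block meeting this set. If $a\ne0$ on $Z$, or if $\langle a,\gamma\rangle>0$ on the part of $Z$ over $\partial\Theta$, then by compactness the same holds for $F(Z)$ when the blocks are small enough. For the first assertion, let $Z$ be the graph of a continuous extension $\Theta\to\mathbf R^R$ of $\gamma$, and apply the Theorem to $F(Z)$.

Suppose that $\Gamma$ follows $\gamma$ and that $a\neq0$ on $E(\Gamma)$. Take $(M,g)$ from the Theorem and frame $M$. Since $\pi g$ has degree one, $[M,\pi g]=[\Theta,\mathrm{id}]$ in $\Omega^{fr}_4(\Theta,\partial\Theta)$. Taking boundaries and composing with $\gamma$, we obtain in $\Omega_3^{fr}(S^2)$
$$[\partial\Theta,\gamma]=[\partial M,\gamma\pi g]=[\partial M,a/|a|]=0.$$
The second equality holds because $\Gamma$ follows $\gamma$, and the third because $a/|a|$ extends to $M$. By the Pontryagin–Thom theorem, $[\partial\Theta,\gamma]=0$ exactly when $\gamma$ is stably trivial. So the Hopf invariant is even.

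Conversely, if it is even, there are a framed manifold $M$ with $\partial M=\partial\Theta$ and an extension $a:M\to S^2$ of $\gamma$. Extend the identity of $\partial\Theta$ to a map $\theta:M\to\Theta$, sending a collar radially inward and the rest to $0$. This map has degree one, and only $\partial M$ is sent to $\partial\Theta$. Let $Z$ be the image of $(\theta,a)$. By the Theorem, $F(Z)=E(\Gamma)$ for a game $\Gamma$. This game follows $\gamma$, and $a$ never vanishes in its equilibria. ∎

When the Hopf invariant is $2$, no continuous function $\Theta\to\mathbf R^3\setminus\{0\}$ satisfies the boundary condition, although an equilibrium correspondence does.

When $\gamma$ is the Hopf fibration, whose invariant is $1$, it extends to the associated disc bundle over $S^2$. This is an oriented 4-manifold with boundary $S^3$. Applied to it, the last construction gives a finite union of blocks which spans homologically, satisfies the boundary condition and avoids $a=0$. By the Proposition, no finite game has this graph. The bound $d\le3$ in Corollary 1 is therefore sharp.
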